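\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{\textbf{H\arabic{assumption}}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{bps}{Example - Bouncy Particle Sampler}

\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ninf}[1]{\Vert #1\Vert_\infty}
\newcommand{\ntv}[1]{\Vert #1\Vert_{\mathrm{TV}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Cores of PDMPs by duality]{Cores and invariant measures of Piecewise
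Deterministic Markov Processes by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Durmus, Guillin and Monmarch\'e that a
smoothly and compactly approximable Piecewise Deterministic Markov Process (PDMP) is
Feller and has the compactly supported $\C^1$ functions as a core. First, the forward
equation for a signed measure is integrated by conditioning on the first jump. Second,
the theorem is deduced from this identity and the Hille--Yosida theorem. No coupling
and no regularity estimate for the semigroup is needed. Finally, the same identity
gives their invariance criterion without its approximability assumption.
\end{abstract}

\maketitle

\section{Introduction}

A Piecewise Deterministic Markov Process (PDMP) follows a flow between random jumps
\cite{Davis}. Samplers of this type, such as the Bouncy Particle Sampler (BPS)
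\cite{BVD}, are designed so that the target measure $\mu$ and the generator $\A$
satisfy
\[
  \mu(\A u)=0 \qquad\text{for all } u\in\C^1_c .
\]
To conclude that $\mu$ is invariant, one usually shows that $\C^1_c$ is a core. Durmus,
Guillin and Monmarch\'e proved this, together with the Feller property, for the PDMPs
that they call smoothly and compactly approximable \cite[Theorem~21]{DGM}, and deduced
an invariance criterion \cite[Corollary~22]{DGM}. These two statements are the subject
of the present paper.

The proof in \cite{DGM} has two main components. The first shows that the approximating
semigroups preserve $\C^1_c$, by bounding the gradient of each term of their expansion
in the number of jumps \cite[Section~8]{DGM}. The second compares them with the original
semigroup through a synchronous coupling, which in turn rests on an alternative
construction of the process and on a superposition theorem \cite[Sections~3--6]{DGM}.
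Holderrieth \cite{Hol} gives a shorter treatment under different assumptions (a globally
Lipschitz vector field on $\R^d$ and jumps given by $1$-Lipschitz maps), again through a
gradient bound for the semigroup. The survey \cite{Bie} refers to these two works for
the cores of the BPS and of the Zig-Zag process, and approximating semigroups are also
used in \cite{MN} for a tempered BPS. Invariance alone can be obtained without a core:
through the embedded chain \cite{Costa,DBD}, by integration by parts on the whole domain
of the generator \cite{CPWF}, or from Echeverr\'ia's theorem
\cite[Chapter~4, Theorem~9.17]{EK} once the martingale problem is known to be well posed.

We work with measures instead of functions. Test functions are needed only for the
process killed at its first jump, whose semigroup is explicit. They yield an identity
between measures, which then applies to every non-negative measurable function. The
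jumps can therefore be put back with no regard for smoothness. This removes the first
component above. The second is replaced by the fact that the generators of the process
and of one approximation differ by a bounded operator. No result of \cite{DGM} is used.
The coupling and gradient bounds of that paper, which have other applications, are
bypassed and not reproved.

Several ingredients are known. The first-jump equation is standard \cite{Davis}.
Identifying a core by showing that the adjoint equation has only the zero solution is a
classical method, see e.g.\ \cite{Eberle}. Weak forward equations for measures were
studied for the PDMPs of dynamic reliability in \cite{CEMR}, whose uniqueness theorem is
close in spirit to our Lemma~\ref{lem:forward}. A bounded perturbation is used in
\cite{Hol} to add refreshments to the BPS. Our contribution is the way they are combined.

Section~\ref{sec:framework} recalls the framework. The identity for measures is proved
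in Section~\ref{sec:forward}. Section~\ref{sec:core} derives the core theorem and the
invariance criterion from it, and illustrates both on the BPS. The form of the
Hille--Yosida theorem that we use is stated in Appendix~\ref{sec:HY}.

\subsection*{Notation and conventions}
The state space $\M$ is a smooth closed Riemannian submanifold of $\R^N$, so that its
closed bounded subsets are compact. We write $\mathrm{B}(\M)$ for the bounded measurable
functions, $\C_0(\M)$ for the continuous functions vanishing at infinity, and $\C_c(\M)$,
$\C^1_c(\M)$ for the continuous, respectively $\C^1$, functions with compact support.
The uniform norm is $\ninf{\cdot}$. For a signed measure $\nu=\nu^+-\nu^-$, we set
$|\nu|=\nu^++\nu^-$, $\ntv{\nu}=|\nu|(\M)$ and $\nu(f)=\int f\dd\nu$. A kernel $K$ acts on
measures by $(\nu K)(f)=\nu(Kf)$. Time integrals of functions on $\M$ are taken
pointwise. Recall that two locally finite positive Borel measures which agree on
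$\C^1_c(\M)$ are equal.

\section{Semigroup and generator of a PDMP}
\label{sec:framework}

We consider homogeneous characteristics $(\varphi,\lambda,Q)$, where
\begin{itemize}
\item $(\varphi_t)_{t\geq0}$ is a family of $\C^1$-diffeomorphisms of $\M$ such that
$\varphi_0=\mathrm{Id}$, $\varphi_{t+s}=\varphi_t\circ\varphi_s$, and
$(t,x)\mapsto\varphi_t(x)$ is $\C^1$;
\item $\lambda:\M\to\R_+$ is measurable and locally bounded;
\item $Q$ is a Markov kernel on $\M$.
\end{itemize}
Define the kernels
\[
  K=\lambda Q,\qquad Jf=Kf-\lambda f,\qquad
  T_tf(x)=\exp\Big(-\int_0^t\lambda(\varphi_s(x))\dd s\Big)f(\varphi_t(x)),
\]
and, for $u\in\C^1_c(\M)$,
\[
  Du=\partial_t(u\circ\varphi_t)|_{t=0}\in\C_c(\M),\qquad \A u=Du+Ju .
\]
The family $(T_t)_{t\geq0}$ is a semigroup. For $u\in\C^1_c(\M)$ and $x\in\M$, the
function $t\mapsto T_tu(x)$ is absolutely continuous, with
\begin{equation}\label{eq:dT}
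  \partial_tT_tu(x)=T_t(Du-\lambda u)(x)\qquad\text{for almost every }t .
\end{equation}
Since $Du-\lambda u$ is bounded, this implies $\ninf{T_tu-u}\to0$ as $t\to0$.

The PDMP $(X_t)_{t\geq0}$ started at $x$ equals $\varphi_t(x)$ before its first jump time
$S_1$. The time and the destination of this jump are distributed according to
\begin{equation}\label{eq:S1}
  \mathbb{P}_x(S_1\in\mathrm{d}s,\ X_{S_1}\in\mathrm{d}y)=(T_sK)(x,\mathrm{d}y)\dd s,
  \qquad s<\infty .
\end{equation}
The process then starts afresh from $X_{S_1}$, which defines the jump times
$(S_n)_{n\geq1}$. Its paths are right-continuous. All the PDMPs below are assumed
non-explosive, that is, $S_n\to\infty$ almost surely from every starting point. By
\eqref{eq:S1}, the semigroup $P_tf(x)=\E_x[f(X_t)]$ satisfies the first-jump equation
\begin{equation}\label{eq:first}
  P_tf=T_tf+\int_0^tT_sKP_{t-s}f\dd s,\qquad f\in\mathrm{B}(\M).
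\end{equation}
We also set $V_tf=\int_0^tP_sf\dd s$.

\begin{bps}
Let $U\in\C^1(\R^d)$ and $\lambda_{\mathrm c}>0$. Let $\mathsf{Y}$ be a closed submanifold
of $\R^d$ and $\mu_{\mathrm v}$ a probability measure on $\mathsf{Y}$, both invariant
under orthogonal maps. Put $b(x,y)=\langle y,\nabla U(x)\rangle$, and let
$\mathrm{R}(x,y)$ be the reflection of $y$ in the hyperplane $\nabla U(x)^\perp$, with
$\mathrm{R}(x,y)=y$ if $\nabla U(x)=0$. The BPS on $\M=\R^d\times\mathsf{Y}$ is given by
$\varphi_t(x,y)=(x+ty,y)$, $\lambda=b_++\lambda_{\mathrm c}$ and
\[
  Kf(x,y)=b_+(x,y)f(x,\mathrm{R}(x,y))
  +\lambda_{\mathrm c}\int_{\mathsf{Y}}f(x,w)\,\mu_{\mathrm v}(\mathrm{d}w).
\]
It is non-explosive: refreshments occur at the times of a Poisson process, and between
two of them the speed is constant, so that the bounce rate stays bounded.
\end{bps}

\section{The forward equation for signed measures}
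\label{sec:forward}

Both results of Section~\ref{sec:core} rest on the following lemma, in which $\lambda$ and
$Q$ need not be continuous.

\begin{lemma}\label{lem:forward}
Let $\nu$ be a finite signed measure or a locally finite positive measure, and let $\rho$
be a finite signed measure. Assume that for all $t\geq0$ and all non-negative
$f\in\C_c(\M)$,
\begin{equation}\label{eq:integrable}
  |\nu|(Kf)+|\nu|(KV_tf)<\infty .
\end{equation}
If $\nu(\A u)=\rho(u)$ for all $u\in\C^1_c(\M)$, then for all $t\geq0$ and
$f\in\C_c(\M)$,
\[
  \nu(P_tf)-\nu(f)=\int_0^t\rho(P_sf)\dd s .
\]
\end{lemma}

\begin{proof}
The positive measures $\sigma_\pm=\rho^\pm+\nu^\mp K$ are locally finite by
\eqref{eq:integrable}. With $\sigma=\sigma_+-\sigma_-=\rho-\nu K$, the hypothesis reads
$\nu(Du-\lambda u)=\sigma(u)$ for all $u\in\C^1_c(\M)$.

\smallskip
\noindent(1) \emph{Before the first jump.} We show that for $h\in\C^1_c(\M)$ and $t\geq0$,
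\begin{equation}\label{eq:killed}
  \nu(T_th)-\nu(h)=\int_0^t\sigma(T_sh)\dd s .
\end{equation}
For $s\leq t$, $T_sh$ vanishes outside the compact set
$\mathsf{C}=\varphi_t^{-1}\big(\bigcup_{r\leq t}\varphi_r(\supp h)\big)$. If $\lambda$ is
$\C^1$, then so is $(s,x)\mapsto T_sh(x)$, and differentiating $T_{r+s}h=T_rT_sh$ at $r=0$
gives $\partial_sT_sh=(D-\lambda)T_sh$. Hence $\partial_s\nu(T_sh)=\sigma(T_sh)$, which
is \eqref{eq:killed}.

For a general $\lambda$, let $T^q_s$ be defined like $T_s$, with a real function $q$ in
place of $\lambda$. For $q\in\C^1_c(\M)$, the same computation gives
\[
  \nu(T^q_th)-\nu(h)=\int_0^t\big\{\sigma(T^q_sh)+\nu\big((\lambda-q)T^q_sh\big)\big\}\dd s .
\]
By dominated convergence, the set of $q\in\mathrm{B}(\M)$ satisfying this identity is
closed under bounded pointwise limits of sequences. As it contains $\C^1_c(\M)$, it is all
of $\mathrm{B}(\M)$, by the monotone class theorem. For $q=\lambda\mathbf{1}_{\mathsf{C}}$
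we have $T^q_sh=T_sh$ for $s\leq t$, and \eqref{eq:killed} follows.

\smallskip
\noindent(2) \emph{Adding the jumps.} For every $s\geq0$,
\begin{equation}\label{eq:measures}
  \nu^+T_s+\nu^-+\int_0^s\sigma_-T_r\dd r=\nu^-T_s+\nu^++\int_0^s\sigma_+T_r\dd r ,
\end{equation}
because both sides are locally finite positive measures, and they agree on $\C^1_c(\M)$
by \eqref{eq:killed}. It suffices to treat $f\geq0$. Apply \eqref{eq:measures} to the
non-negative measurable function $h_s=KP_{t-s}f$, integrate over $s\in[0,t]$, and add
\eqref{eq:measures} at time $t$ applied to $f$. By Tonelli's theorem and
\eqref{eq:first}, the three kinds of terms involve the functions
\begin{gather*}
  T_tf+\int_0^tT_sh_s\dd s=P_tf,\qquad f+\int_0^th_s\dd s=f+KV_tf,\\
  \int_0^tT_rf\dd r+\int_0^t\!\!\int_0^sT_rh_s\dd r\dd s
  =\int_0^tT_rf\dd r+\iint_{\substack{r,v\geq0\\ r+v\leq t}}T_rKP_vf\dd r\dd v=V_tf .
\end{gather*}
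We thus obtain
\[
  \nu^+(P_tf)+\nu^-(f+KV_tf)+\sigma_-(V_tf)=\nu^-(P_tf)+\nu^+(f+KV_tf)+\sigma_+(V_tf).
\]
The right-hand side is finite, by \eqref{eq:integrable} and since $\nu^-$ and $\rho$ are
finite. All the terms are therefore finite, and rearranging them gives
\[
  \nu(P_tf)-\nu(f)-\nu(KV_tf)=\rho(V_tf)-\nu(KV_tf).
\]
Cancelling $\nu(KV_tf)$ ends the proof.
\end{proof}

\section{Core and invariance criterion}
\label{sec:core}

Consider the following conditions on non-explosive characteristics $(\varphi,\lambda,Q)$.

\begin{assumption}\label{H1}
For all $f\in\C_c(\M)$ and $t\geq0$, the functions $P_sf$, $s\in[0,t]$, vanish outside a
common compact set.
\end{assumption}

\begin{assumption}\label{H2}
The rate $\lambda$ is continuous, and so is $Ku$ for all $u\in\C^1_c(\M)$.
\end{assumption}

\begin{definition}\label{def:approx}
A PDMP semigroup with characteristics $(\varphi,\lambda,Q)$ is called approximable if, for
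each $\varepsilon>0$, some non-explosive characteristics
$(\varphi,\lambda^\varepsilon,Q^\varepsilon)$ satisfy \ref{H1}, \ref{H2} and, for all
$x\in\M$ and all Borel sets $\mathsf{A}$,
\begin{equation}\label{eq:approx}
  (\lambda\wedge\lambda^\varepsilon)(x)\,|Q(x,\mathsf{A})-Q^\varepsilon(x,\mathsf{A})|
  +|\lambda(x)-\lambda^\varepsilon(x)|\leq\varepsilon .
\end{equation}
\end{definition}

\begin{remark}\label{rem:compare}
A smoothly and compactly approximable semigroup \cite[Definition~20]{DGM} is
approximable. Indeed, that definition requires \eqref{eq:approx} for approximations
satisfying Assumptions A2 and A3 of \cite{DGM}. Assumption A2 states that they are
non-explosive and that, for $s\leq t$, $P^\varepsilon_s(x,\cdot)$ is carried by a ball
centered at $x$ whose radius does not depend on $x$ or $s$. This implies \ref{H1}.
Assumption A3 includes the joint $\C^1$ regularity of $\varphi$ assumed in
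Section~\ref{sec:framework}, and the $\C^1$ regularity of $\lambda^\varepsilon$ and of
$\lambda^\varepsilon Q^\varepsilon u$ for $u\in\C^1(\M)$, which implies \ref{H2}. The rest
of A3, namely compact compatibility and the gradient bounds, is not needed here.
\end{remark}

The next statement therefore contains \cite[Theorem~21]{DGM}.

\begin{theorem}\label{thm:core}
A non-explosive approximable PDMP semigroup $(P_t)_{t\geq0}$ is Feller: it maps $\C_0(\M)$
into itself and is strongly continuous on this space. Moreover, $\C^1_c(\M)$ is a core for
its generator on $\C_0(\M)$, and this generator equals $\A$ on $\C^1_c(\M)$.
\end{theorem}

\begin{proof}
Objects associated with $(\varphi,\lambda^\varepsilon,Q^\varepsilon)$ carry the superscript
$\varepsilon$. At points where $\lambda\geq\lambda^\varepsilon$,
\[
  Jf-J^\varepsilon f=\lambda^\varepsilon(Qf-Q^\varepsilon f)+(\lambda-\lambda^\varepsilon)(Qf-f),
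\]
and a symmetric formula holds elsewhere. Hence \eqref{eq:approx} gives
\begin{equation}\label{eq:bounded}
  \ninf{Jf-J^\varepsilon f}\leq2\varepsilon\ninf{f},\qquad f\in\mathrm{B}(\M).
\end{equation}

\smallskip
\noindent(1) \emph{$\A$ maps $\C^1_c(\M)$ into $\C_0(\M)$.} Let $u\in\C^1_c(\M)$ be
non-negative and $x\in\M$. By \eqref{eq:first},
\[
  \frac1tP^\varepsilon_tu(x)\geq
  \frac1t\int_0^tT^\varepsilon_sK^\varepsilon T^\varepsilon_{t-s}u(x)\dd s
  \xrightarrow[t\to0]{}K^\varepsilon u(x),
\]
where the limit holds because $\ninf{T^\varepsilon_ru-u}\to0$ as $r\to0$,
$\lambda^\varepsilon$ is locally bounded and $K^\varepsilon u$ is continuous. By \ref{H1},
it follows that $K^\varepsilon u\in\C_c(\M)$. Dominating $|f|$ by such a $u$, we get that
\begin{equation}\label{eq:Kcompact}
  K^\varepsilon f\text{ is bounded with compact support whenever $f$ is.}
\end{equation}
Thus $J^\varepsilon u\in\C_c(\M)$ for every $u\in\C^1_c(\M)$, by \ref{H2}. Letting
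$\varepsilon\to0$ in \eqref{eq:bounded} shows that $Ju$, and hence $\A u$, belongs to
$\C_0(\M)$.

\smallskip
\noindent(2) \emph{$(3-\A)\C^1_c(\M)$ is dense in $\C_0(\M)$.} By the Hahn--Banach and Riesz
theorems, we have to show that a finite signed measure $\nu$ with $\nu(\A u)=3\nu(u)$ for
all $u\in\C^1_c(\M)$ is zero. Take $\varepsilon=1$ and let $B=J-J^1$, a signed kernel of
norm at most $2$ by \eqref{eq:bounded}. Then $\nu(\A^1u)=\rho(u)$, where $\rho=3\nu-\nu B$
is a finite signed measure. Condition \eqref{eq:integrable} holds for
$(\varphi,\lambda^1,Q^1)$ by \ref{H1} and \eqref{eq:Kcompact}. For $f\in\C_c(\M)$,
Lemma~\ref{lem:forward} then shows that the bounded function $a(t)=\nu(P^1_tf)$ is
absolutely continuous, with $a'(t)=3a(t)-\nu(BP^1_tf)$ almost everywhere. Integrating the
derivative of $\mathrm{e}^{-3t}a(t)$ over $\R_+$, we find
\[
  |\nu(f)|=\Big|\int_0^\infty\mathrm{e}^{-3t}\,\nu(BP^1_tf)\dd t\Big|
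  \leq\frac23\,\ntv{\nu}\ninf{f}.
\]
Taking the supremum over $f$ yields $\ntv{\nu}\leq\frac23\ntv{\nu}$, so $\nu=0$.

\smallskip
\noindent(3) \emph{Dynkin's formula.} For $\alpha>0$, set
$G_\alpha=\int_0^\infty\mathrm{e}^{-\alpha t}P_t\dd t$. We check that
\begin{equation}\label{eq:dynkin}
  G_\alpha(\alpha-\A)u=u,\qquad u\in\C^1_c(\M).
\end{equation}
The function $g=(\alpha-\A)u$ is bounded by Step~(1). From \eqref{eq:dT} and from the
Laplace transform of \eqref{eq:first} respectively,
\[
  u=\int_0^\infty\mathrm{e}^{-\alpha t}\,T_t(g+Ku)\dd t,\qquad
  G_\alpha g=\int_0^\infty\mathrm{e}^{-\alpha t}\,T_t(g+KG_\alpha g)\dd t .
\]
By \eqref{eq:S1}, the bounded function $w=u-G_\alpha g$ therefore satisfies
$w(x)=\E_x[\mathrm{e}^{-\alpha S_1}w(X_{S_1});S_1<\infty]$. Iterating gives
$|w(x)|\leq\ninf{w}\,\E_x[\mathrm{e}^{-\alpha S_n}]$, which tends to $0$ by non-explosion.

\smallskip
\noindent(4) \emph{Conclusion.} By \eqref{eq:dynkin},
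$\alpha\ninf{u}\leq\ninf{(\alpha-\A)u}$ for all $\alpha>0$ and $u\in\C^1_c(\M)$. Together
with Steps~(1) and~(2), this allows us to apply Theorem~\ref{thm:HY}: the closure
$\bar\A$ of $(\A,\C^1_c(\M))$ generates a strongly continuous contraction semigroup
$(W_t)_{t\geq0}$ on $\C_0(\M)$. Since $G_\alpha$ is bounded, \eqref{eq:dynkin} extends to
$\bar\A$, so that $G_\alpha=(\alpha-\bar\A)^{-1}$ on $\C_0(\M)$ for all $\alpha>0$. For
$f\in\C_0(\M)$ and $x\in\M$, the bounded right-continuous functions $t\mapsto P_tf(x)$ and
$t\mapsto W_tf(x)$ thus have the same Laplace transform, and are equal. Hence
$(P_t)_{t\geq0}$ is Feller with generator $\bar\A$, of which $\C^1_c(\M)$ is a core by
definition.
\end{proof}

Under the assumptions of \cite{DGM} the rate $\lambda^1$ is $\C^1$, so this proof does not
use the monotone class argument in Lemma~\ref{lem:forward}. That argument allows us to
state \cite[Corollary~22]{DGM} with no approximability assumption.

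\begin{corollary}\label{cor:invariant}
Let $(P_t)_{t\geq0}$ be any non-explosive PDMP semigroup as in
Section~\ref{sec:framework}, and let $\mu$ be a locally finite positive measure, for
instance a probability measure. If $\mu(\lambda)<\infty$ and $\mu(\A u)=0$ for all
$u\in\C^1_c(\M)$, then $\mu P_t=\mu$ for all $t\geq0$.
\end{corollary}

\begin{proof}
For $\nu=\mu$, the left-hand side of \eqref{eq:integrable} is at most
$(1+t)\ninf{f}\,\mu(\lambda)$. Lemma~\ref{lem:forward} with $\rho=0$ gives
$\mu(P_tf)=\mu(f)$ for all $f\in\C_c(\M)$.
\end{proof}

\begin{bps}
Suppose first that $\mathsf{Y}$ is compact. The position moves at bounded speed, so
\ref{H1} holds. So does \ref{H2}, since $\mathrm{R}$ is continuous where $\nabla U\neq0$
and the continuous function $b_+$ vanishes elsewhere. The BPS is thus its own
approximation, and Theorem~\ref{thm:core} applies for $U\in\C^1(\R^d)$, with no smoothing
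of the rate.

Now let $\mathsf{Y}$ be possibly unbounded, and assume that
\[
  \int_{\R^d}(1+\Vert\nabla U(x)\Vert)\,\mathrm{e}^{-U(x)}\dd x<\infty,\qquad
  \int_{\mathsf{Y}}\Vert y\Vert\,\mu_{\mathrm v}(\mathrm{d}y)<\infty .
\]
The probability measure $\mu$ proportional to
$\mathrm{e}^{-U(x)}\mathrm{d}x\otimes\mu_{\mathrm v}$ then satisfies $\mu(\lambda)<\infty$.
For $u\in\C^1_c(\M)$, integration by parts in $x$ gives $\mu(Du)=\mu(bu)$. Refreshments
contribute zero to $\mu(Ju)$. The involution $y\mapsto\mathrm{R}(x,y)$ preserves
$\mu_{\mathrm v}$ and changes $b$ into $-b$, so
$\mu(Ju)=\mu\big(\{(-b)_+-b_+\}u\big)=-\mu(bu)$. Hence $\mu(\A u)=0$, and $\mu$ is invariant
by Corollary~\ref{cor:invariant}. This recovers \cite[Corollary~24]{DGM} without
truncating the velocities.
\end{bps}

\appendix
\section{On the Hille--Yosida theorem}
\label{sec:HY}

The only result of semigroup theory used above is the following, see
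\cite[Chapter~1, Theorem~2.12 and Proposition~2.1]{EK}.

\begin{theorem}\label{thm:HY}
Let $\mathcal{L}$ be a linear operator on a Banach space $\mathsf{L}$, with dense domain
$\mathsf{D}$. Assume that $\Vert(\alpha-\mathcal{L})u\Vert\geq\alpha\Vert u\Vert$ for all
$u\in\mathsf{D}$ and $\alpha>0$, and that $(\alpha-\mathcal{L})\mathsf{D}$ is dense in
$\mathsf{L}$ for some $\alpha>0$. Then $\mathcal{L}$ is closable, and its closure
$\bar{\mathcal{L}}$ generates a strongly continuous contraction semigroup $(W_t)_{t\geq0}$
on $\mathsf{L}$. Moreover, for all $\alpha>0$, $\alpha-\bar{\mathcal{L}}$ is a bijection
from its domain onto $\mathsf{L}$, with inverse
$f\mapsto\int_0^\infty\mathrm{e}^{-\alpha t}W_tf\dd t$.
\end{theorem}

\end{document}
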